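# A Cube-Root Law for Fixed Point Tracking in Zeroth-Order Multiple Shooting Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple Shooting Layers (MSLs) can follow their solution through training with one Newton iteration per step, at an error quadratic in the learning rate. We determine how much of this guarantee warm starts can recover when Newton is replaced by *parareal*. Consider smooth layers on $N$ sub-intervals, with nonexpansive fine and coarse propagators whose Jacobians differ by at most a fixed $\delta\in(0,1]$. Let each warm start be a prescribed affine combination of earlier outputs. For parameter steps of length at most $\eta\to0$, the best worst-case tracking error with one iteration per step is
$$\eta\,\exp\!\big((\pi^4N/8)^{1/3}+O_\delta(\log N)\big).$$
The leading term does not depend on the accuracy of the coarse solver. Warm starts chosen from the same affine hull with full knowledge of the problem still incur $\eta\exp(\Omega(N^{1/3}))$ on a high-dimensional linear layer. With any number of iterations per step between $2$ and $c_\delta N$, the best prescribed warm start has error $\eta\exp(\Theta(N))$. These results follow from a two-sided estimate, valid for any bounded family of linear iterations that terminate in $N$ steps, in terms of a hyperbolic distance in the complex plane.

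## 1 Introduction

> *Between two truths of the real domain, the easiest and shortest path quite often passes through the complex domain.* (Painlevé, 1900)

Time-parallel solvers are attractive in training because consecutive forward passes solve almost the same problem. Massaroli et al. (2021) exploit this in their *Multiple Shooting Layers* (MSLs). Their Theorem 1 states that one Newton iteration, started from the previous solution, recovers the new solution up to $O(\eta^2)$, where $\eta$ is the learning rate.

Newton iterations require Jacobians of the flow. The same authors therefore propose a *zeroth-order* MSL based on parareal (Lions et al., 2001), and combine it with tracking in their Neural CDE experiment. Their theorem does not cover this combination. An inexact Jacobian should produce an error of order $\eta$, so the question is the size of the constant. Extrapolation, averaging, Anderson mixing or a few extra iterations might be expected to keep it moderate. We show that none of them does so in the worst case, even for harmonic oscillators.

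**■ A conformal invariant for warm starts.** An iteration with finite-step convergence determines a nested family of planar domains. The hyperbolic distance from $0$ to $1$ in these domains bounds the error of every linear warm start from below, including time-varying ones with unlimited memory. A warm start of period two attains the bound, up to logarithmic factors and the norm of the iteration matrix (Theorem 1).

**■ The price of dropping the Jacobian.** For nonexpansive layers and a coarse solver of fixed accuracy, reusing the last output has a tracking constant exponential in $N$. The best linear warm start lowers it to $\exp((2.30\ldots)N^{1/3})$, which is sharp up to a polynomial factor (Theorem 2). The exponent $1/3$ persists in the lower bound for adaptive warm starts, and for time-invariant ones along a straight training path (Theorem 3). Running a second iteration in each step makes the optimal constant exponential again (Theorem 4).

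## 2 Tracking with Zeroth-Order Layers

Split the problem $\dot z=f_\theta(t,z)$, $z(0)=z_0$, into $N\ge3$ unit sub-intervals. Let $\phi_{\theta,n}$ be the flow over $[n,n+1]$ and $\psi_{\theta,n}$ a coarse approximation of it. The exact output of the layer is $B^*(\theta)=(z(1),\dots,z(N))$. One parareal iteration $\mathcal A_\theta$ maps a guess $\tilde B=(\tilde b_1,\dots,\tilde b_N)$ to
$$b_1=\phi_{\theta,0}(z_0),\qquad b_{n+1}=\phi_{\theta,n}(\tilde b_n)+\psi_{\theta,n}(b_n)-\psi_{\theta,n}(\tilde b_n).\tag{2.1}$$
Its fixed point is $B^*(\theta)$. Norms are Euclidean or spectral unless marked otherwise, and $\mathsf D$ is the derivative in the state.

For $0<\delta\le1$, let $\mathcal C(N,\delta)$ contain the layers, of any finite state and parameter dimension, whose propagators are $C^2$ in $(z,\theta)$, have bounded first and second derivatives, and satisfy
$$\|\mathsf D\phi\|\le1,\qquad\|\mathsf D\psi\|\le1,\qquad\|\mathsf D\phi-\mathsf D\psi\|\le\delta,\qquad\|\partial_\theta\phi\|\le1 .$$
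An *$\eta$-path* is a parameter sequence with $\|\theta_p-\theta_{p-1}\|\le\eta$. A bound on the step length is also the only property of training used in the Newton tracking theorem.

> **Definition 1 (Tracking layer).** A *rule* is a real, strictly lower triangular matrix $P=(P_{pq})_{p,q\ge1}$. Starting from $B_0=B^*(\theta_0)$, the tracking layer with $k$ iterations per step computes
> $$\tilde B_p=B_0+\sum_{q<p}P_{pq}(B_q-B_0),\qquad B_p=\mathcal A_{\theta_p}^k(\tilde B_p).$$
> Its error is $\mathbf e_p=B_p-B^*(\theta_p)$. The *optimal tracking constant* is
> $$\mu_k(N,\delta)=\inf_P\ \sup_{\mathcal C(N,\delta)}\ \limsup_{\eta\to0}\ \sup_{\eta\text{-paths}}\ \sup_p\ \|\mathbf e_p\|/\eta .$$

The rule $\tilde B_p=B_{p-1}$ of Massaroli et al. is called *recycling*. Polynomial extrapolation, moving averages and scheduled restarts are also rules. A rule is *time-invariant* if $P_{pq}$ depends only on $p-q$.

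## 3 Realization of Optimal Warm Starts

### 3.1 Linear Model

For a linear iteration with matrix $E$, the output error is $E$ times the error of the guess. Finite-step convergence means $E^N=0$. With $x_p=B^*(\theta_p)-B_0$, Definition 1 gives $\mathbf e=E(P\mathbf e-(I-P)x)$, where $P$ acts on the index $p$. Hence
$$\mathbf e=-H_E(P)x,\qquad H_E(\lambda)=(1-\lambda)E(I-\lambda E)^{-1}=(1-\lambda)\sum_{j=1}^{N-1}\lambda^{j-1}E^j.\tag{3.1}$$

Let $\mathcal E$ be any family of real square matrices with $E^N=0$ and $0<\bar E:=\sup_{\mathcal E}\|E\|<\infty$. For $1\le m\le\infty$, define $M_m(P)$ as the supremum of $\|(H_E(P)x)_p\|$ over $E\in\mathcal E$, steps $p\le m$, and real sequences with $x_0=0$ and increments of norm at most $1$.

### 3.2 Properties of Optimal Rules

Consider the sets
$$\Omega_t=\Big\{\lambda\in\mathbb C:\ \sup_{E\in\mathcal E}\|H_E(\lambda)\|<t\Big\},\qquad t\ge1 .$$
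They are open and bounded, and contain $1$. By the maximum principle, their components are simply connected.

If one component contains both $0$ and $1$, map it conformally onto the unit disc by $\Phi$ with $\Phi(0)=0$. The hyperbolic distance between the two points is
$$d(t)=\log\frac{1+|\Phi(1)|}{1-|\Phi(1)|}.$$
Otherwise put $d(t)=\infty$. Holomorphic maps do not increase hyperbolic distance (Schwarz–Pick), so $d$ is nonincreasing. Define
$$W(\mathcal E)=\inf_{t\ge1}\max\{t,\,e^{d(t)}\}.$$

**Theorem 1 (Optimal warm starts).** *Let $\mathcal E$ be as in Section 3.1 and let $W=W(\mathcal E)$.*

*(i) Every rule satisfies $M_m(P)\ge(\min\{m,W\}-3)/22$. This holds even if $x$ is restricted to sequences $x_p=s_pv$ with $v$ a fixed unit vector.*

*(ii) Some rule of period two satisfies $M_\infty(P)\le C(1+\bar E)\,W(1+\log W)^4$, where $C$ is an absolute constant.*

The proof is in Appendices A.1 and A.2. The lower bound comes from a conflict between two requirements. A rule uses only the past, so its finite sections are nilpotent. An accurate rule nearly reproduces slowly varying sequences, so $1$ is nearly an eigenvalue. The pseudospectrum of $P$ must then join $0$ to $1$ inside $\Omega_t$, which takes a matrix of size about $e^{d(t)}$.

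## 4 Applications

### 4.1 One Parareal Iteration per Step

Let $F_n$ and $G_n$ be the fine and coarse Jacobians along the solution, and let $E$ be the linearization of (2.1). Then $y=E(I-\lambda E)^{-1}x$ solves $y_1=0$ and $y_{n+1}=G_ny_n+(F_n-G_n)(x_n+\lambda y_n)$. The nonzero blocks of $H_E$ are therefore
$$H_E(\lambda)_{n,i}=(1-\lambda)\,T_{n-1}\cdots T_{i+1}(F_i-G_i)\quad(i<n),\qquad T_n=\lambda F_n+(1-\lambda)G_n.\tag{4.1}$$

**Theorem 2 (Cube-root law).** *For $N\ge3$ and $0<\delta\le1$, with absolute implied constants,*
$$\log(1+\mu_1(N,\delta))=\Big(\frac{\pi^4N}{8}\Big)^{1/3}+O\Big(\log N+\frac1\delta\Big),\tag{4.2}$$
$$\log(1+\mu_1(N,\delta))=\Big(\frac{\pi N\delta}{2}\Big)^{1/2}+O\big(\log N+N\delta^2\big).\tag{4.3}$$

Formula (4.2) gives the asymptotics when $\delta\gg N^{-1/3}$, and (4.3) when $(\log N)^2/N\ll\delta\ll N^{-1/3}$. Thus refining the coarse solver leaves the leading term unchanged until $\delta$ is of order $N^{-1/3}$.

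The exponent has a geometric explanation. Since $\|T_n\|\le|\lambda|+|1-\lambda|$, the relevant domains are the thin ellipses $|\lambda|+|1-\lambda|<\cosh h$. The amplification on such an ellipse is about $e^{Nh^2/2}$, and the distance between its foci is about $\pi^2/(2h)$. Balancing the two exponents gives (4.2). The proof is in Appendix A.5.

**The hard layers.** All lower bounds use autonomous planar oscillators with a trainable bias. Identifying $\mathbb R^2$ with $\mathbb C$, take
$$\dot z=i\omega z+\theta,\qquad z_0=0,\tag{4.4}$$
with one implicit midpoint step as the coarse solver. Then $F=e^{i\omega}$ and $G=Fe^{-i\beta}$, with phase error $\beta=\omega-2\arctan(\omega/2)$.

Put $\bar\beta=2\arcsin(\delta/2)\le\pi\delta/3$. As $\omega$ ranges over $(0,\pi]$, the phase error covers $(0,\pi/3]$. *Oscillator $j$*, for $j=1,\dots,N$, is the one with $\omega\in(0,\pi]$ and phase error $\beta_j=j\bar\beta/N$. These layers and their direct sums belong to $\mathcal C(N,\delta)$.

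### 4.2 Adaptive Warm Starts and Straight Training Paths

The obstruction does not require coefficients fixed in advance. For time-invariant rules, it does not require an irregular training path either.

**Theorem 3 (Explicit obstructions).** *There is an absolute constant $C$ with the following property. Let $k=1$, $\eta>0$,*
$$\ell_\alpha=\Big(\frac{\pi^4N}{8\alpha}\Big)^{1/3},\qquad m=\big\lfloor\exp\big(\ell_\alpha-C(\log N+1/\delta)\big)\big\rfloor,$$
*and suppose $m\ge1$. Then $\max_{p\le m}\|\mathbf e_p\|\ge\eta m/(100N)$ in each of these cases.*

*(a) With $\alpha=1$: for every rule, on some oscillator and some $\eta$-path.*

*(b) With $\alpha=2$: for every time-invariant rule, on some oscillator and the path $\theta_p=\eta p$.*

*(c) With $\alpha=3/2$: on one direct sum of $N(m+1)$ oscillators and one $\eta$-path, for every choice of guesses $\tilde B_p$ in the affine hull of $B_0,\dots,B_{p-1}$.*

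The path in (b) is gradient descent on a linear loss. In (c), the guesses may depend on the layer, the exact solutions and the future path. This covers Anderson mixing and projection onto earlier outputs.

For comparison, keeping $B_0$ and never updating it has error at most $N^{3/2}\eta m$. Over these $m$ steps, tracking improves on that bound by at most a polynomial factor.

### 4.3 Several Iterations per Step

**Theorem 4 (Additional iterations).** *For each $\delta\in(0,1]$ there is $c>0$ such that, for all sufficiently large $N$ and all $2\le k\le cN$,*
$$e^{cN}\le\mu_k(N,\delta)\le N^{3/2}(1+\delta)^N .$$

Thus $\mu_2$ is exponentially larger than $\mu_1$, although $\mu_N=0$. With $k$ iterations, all $k$-th roots of $\lambda$ take the place of $\lambda$, and for $k\ge2$ one of them has nonpositive real part. This closes the passage from $0$ to $1$. Theorems 3 and 4 are proved in Appendices A.6 and A.7.

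## 5 Related Work

**Parareal and tracking.** The instability of parareal on oscillatory problems is well known (Staff and Rønquist, 2005; Gander and Vandewalle, 2007). Ruprecht (2017) traces it to phase errors, which also drive (4.4). Southworth (2018) gives tight convergence bounds, and Ariel et al. (2017) stabilize the method by weighting the coarse solver. These analyses treat a fixed problem, as do Nevanlinna (1990) on accelerating Picard iteration and Gonzalez et al. (2025) on parallel Newton methods. Günther et al. (2018) interleave time-parallel iterations with optimization steps. The closest work is Massaroli et al. (2021), whose tracking analysis concerns Newton with recycling.

**Initial guesses for sequences of problems.** Fischer (1998), Austin et al. (2020) and Guido et al. (2023) construct guesses from accurately solved earlier problems. Kolafa (2004) designs predictors that stay stable when the solves are incomplete. Madden et al. (2020) prove tracking lower bounds for first-order online convex optimization. We know of no earlier lower bound over all warm starts for parareal.

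**Origins of the method.** Hyperbolic distance as a limit on linear feedback comes from Khargonekar and Tannenbaum (1985). The treatment of a periodic rule as a matrix-valued time-invariant one follows Khargonekar et al. (1985). Error growth along the shooting points resembles string instability (Seiler et al., 2004). Lemma 1 uses the Bernstein–Walsh argument, and was suggested by the logarithmic bound of Kahan (1973) for matrices with real spectrum.

## 6 Conclusion

For smooth nonexpansive zeroth-order MSLs with fixed coarse accuracy and one iteration per step, the best linear warm start has tracking constant $\exp((\pi^4N/8)^{1/3})$, up to a polynomial factor.

This is a worst-case limit on the choice of initial guess for (2.1). It does not contradict good performance on particular data, and it does not apply to all Jacobian-free methods. In fact, removing the coarse solver gives a polynomial constant (Appendix B). A polynomial guarantee therefore requires a change of iteration, or guesses outside the affine hull of earlier outputs.

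Two leading constants remain open: the one for adaptive guesses, and the one in the transition regime $\delta\asymp N^{-1/3}$.

## References

- G. Ariel, H. Nguyen, R. Tsai. θ-parareal schemes. arXiv:1704.06882, 2017.
- A. Austin, N. Chalmers, T. Warburton. Initial guesses for sequences of linear systems in a GPU-accelerated incompressible flow solver. arXiv:2009.10863, 2020.
- P. Fischer. Projection techniques for iterative solution of Ax = b with successive right-hand sides. *Comput. Methods Appl. Mech. Engrg.* 163, 1998.
- M. Gander, S. Vandewalle. Analysis of the parareal time-parallel time-integration method. *SIAM J. Sci. Comput.* 29, 2007.
- X. Gonzalez, L. Kozachkov, D. Zoltowski, K. Clarkson, S. Linderman. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817, 2025.
- M. Guido, D. Kressner, P. Ricci. Subspace acceleration for a sequence of linear systems and application to plasma simulation. arXiv:2309.02156, 2023.
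- S. Günther, N. Gauger, J. Schroder. A non-intrusive parallel-in-time approach for simultaneous optimization with unsteady PDEs. arXiv:1801.06356, 2018.
- W. Kahan. Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$. *Proc. Amer. Math. Soc.* 39, 1973.
- P. Khargonekar, K. Poolla, A. Tannenbaum. Robust control of linear time-invariant plants using periodic compensation. *IEEE Trans. Automat. Control* 30, 1985.
- P. Khargonekar, A. Tannenbaum. Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty. *IEEE Trans. Automat. Control* 30, 1985.
- J. Kolafa. Time-reversible always stable predictor–corrector method for molecular dynamics of polarizable molecules. *J. Comput. Chem.* 25, 2004.
- J.-L. Lions, Y. Maday, G. Turinici. Résolution d'EDP par un schéma en temps « pararéel ». *C. R. Acad. Sci. Paris Sér. I* 332, 2001.
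- L. Madden, S. Becker, E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400, 2020.
- S. Massaroli, M. Poli, S. Sonoda, T. Suzuki, J. Park, A. Yamashita, H. Asama. Differentiable multiple shooting layers. arXiv:2106.03885, 2021.
- O. Nevanlinna. Linear acceleration of Picard–Lindelöf iteration. *Numer. Math.* 57, 1990.
- D. Ruprecht. Wave propagation characteristics of Parareal. arXiv:1701.01359, 2017.
- P. Seiler, A. Pant, K. Hedrick. Disturbance propagation in vehicle strings. *IEEE Trans. Automat. Control* 49, 2004.
- B. Southworth. Necessary conditions and tight two-level convergence bounds for Parareal and multigrid reduction in time. arXiv:1810.07292, 2018.
- G. Staff, E. Rønquist. Stability of the parareal algorithm. In *Domain Decomposition Methods in Science and Engineering*, 2005.

---

# Supplementary Material

## A Proofs

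Let $S$ be the lower triangular matrix of ones, and let $r=S\mathbf 1=(1,2,\dots)^\top$. We write $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm. Note that $\|S^{-1}\|_\infty\le2$.

A *test polynomial* of $\mathcal E$ is $g(\lambda)=v_1^\top H_E(\lambda)v_2$, with $E\in\mathcal E$ and complex vectors $v_1,v_2$ of norm at most $1$.

### A.1 Proof of Theorem 1(i)

**Lemma 1.** *Let $P$ be strictly lower triangular of size $m$. Suppose every test polynomial satisfies $\|g(P)\|_\infty\le A$ and $\|g(P)r\|_\infty\le A'$. If $m\ge2eA'$, then $e^{d(2A+1)}\le2m+1$.*

*Proof.* Put $t=2A+1$. The diagonal entries of $g(P)$ equal $g(0)$, so $\|H_E(0)\|\le A$ for all $E$, and $0\in\Omega_t$. The function
$$V(\lambda)=(\lambda I-P)^{-1}(I-P)r$$
is holomorphic except for a pole of order at most $m$ at $0$. It satisfies $V(1)=r$.

We first bound $V$ outside $\Omega_t$. Since $H_E(\lambda)-I=(E-I)(I-\lambda E)^{-1}$, the resolvent identity gives
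$$(1-y)\big(H_E(\lambda)-H_E(y)\big)=(\lambda-y)\big(H_E(\lambda)-I\big)H_E(y).$$
Fix $\lambda\notin\Omega_t$. Choose $E$ with $\rho=\|H_E(\lambda)\|>A$, and unit vectors $v_1,v_2$ with $g(\lambda)=\rho$. Multiplying the identity by $v_1^\top$ and $v_2$ yields
$$(1-y)(\rho-g(y))=(\lambda-y)(\rho+1)\,g_1(y)$$
for another test polynomial $g_1$. Substituting $y=P$, we get
$$V(\lambda)=(\rho+1)\big(\rho I-g(P)\big)^{-1}g_1(P)r,\qquad\|V(\lambda)\|_\infty\le\frac{\rho+1}{\rho-A}\,A'.$$
The supremum of $\rho$ over $E$ is at least $2A+1$. Hence $\|V\|_\infty\le2A'$ outside $\Omega_t$.

Let $D$ be the component of $\Omega_t$ containing $1$. If $0\notin D$, the maximum principle gives $m=\|V(1)\|_\infty\le2A'\le m/e$, which is impossible. So $0\in D$, and $\Phi^mV$ is holomorphic on $D$.

The maximum principle now gives $m|\Phi(1)|^m\le2A'\le m/e$. Therefore $|\Phi(1)|\le e^{-1/m}$, and $e^{d(t)}\le\coth\frac1{2m}\le2m+1$. ∎

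It suffices to prove Theorem 1(i) for finite $m$. Let $M$ be the supremum restricted to sequences $s_pv$. For real $v_1,v_2$, choosing increments $\pm1$ gives $\|g(P)S\|_\infty\le M\|v_1\|\|v_2\|$. Splitting complex vectors into real and imaginary parts gives $\|g(P)S\|_\infty\le2M$ for every test polynomial.

The two bounds required in Lemma 1 thus hold with $A=4M$ and $A'=2M$ on every leading block of size at most $m$. Put $m'=\max\{1,\lceil4eM\rceil\}$.

- If $m<m'$, then $m<4eM$.
- If $m\ge m'$, the lemma applied to the block of size $m'$ gives $W\le\max\{8M+1,\,2m'+1\}\le22M+3$.

Either case gives the claim. ∎

### A.2 Proof of Theorem 1(ii)

Choose an integer $K\ge2$ with $\log W<K\le\log W+2$, and then $t<e^K$ with $d(t)<K$. The component of $\Omega_t$ containing $0$ and $1$ is symmetric about the real axis. Let $\Lambda$ map the unit disc conformally onto it, with $\Lambda(0)=1$ and $\Lambda(\rho)=0$, where
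$$\rho=\tanh(d(t)/2)\le1-e^{-K}.$$
By uniqueness, $\Lambda$ has real Taylor coefficients. Since $H_E(1)=0$, the Schwarz lemma gives
$$\|H_E(\Lambda(\zeta))\|\le e^K|\zeta|.\tag{A.1}$$

**A domain containing the unit disc.** Write $\sigma=1-w$, and set
$$\varepsilon=(2Ke^K)^{-1-1/K},\qquad\gamma=\varepsilon/12,$$
so that $1/\gamma=O(Ke^K)$. Let $\Delta$ consist of those $w$ with $|w|\le2$ for which $\sigma+\gamma/K$ lies in the closed sector $|\arg|\le\pi/2+1/K$.

The boundary of $\Delta$ consists of an arc of $|w|=2$ and two segments of length at most $2$ that start at $1+\gamma/K$. At distance $y$ along either segment, $|w|-1\ge\gamma/K+y\sin(1/K)$. By Cauchy's formula, any matrix function $Q=\sum_jQ_jw^j$ holomorphic near $\Delta$ satisfies
$$\sum_j\|Q_j\|\le\frac{\sup_\Delta\|Q\|}{2\pi}\int_{\partial\Delta}\frac{|dw|}{|w|-1}=O(K^2)\,\sup_\Delta\|Q\|.\tag{A.2}$$

**Two scalar filters.** Define
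$$u=(1+\sigma/\varepsilon)^{K/(K+1)},\qquad\chi=c_0\,\frac{u-1}{u+1},\qquad\lambda=\Lambda(\chi^K),\qquad a=(1+\sigma/\gamma)^{-K}.$$
At $w=0$ we have $u\ge2Ke^K$, so $\big(\frac{u-1}{u+1}\big)^K\ge1-e^{-K}\ge\rho$. We can therefore choose $c_0\in(0,1]$ such that $\lambda(0)=0$. Also $\lambda(1)=1$.

On $\Delta$, and on the disc $|\sigma|<\varepsilon$, we have $\operatorname{Re}u>0$ and hence $|\chi|<1$. Thus $\lambda$ and $a$ are holomorphic near $\Delta$, with real Taylor coefficients. We claim that on $\Delta$,
$$|a|\le6,\qquad\Big|\frac{1-a}{\sigma}\Big|\le\frac{14K}{\gamma},\qquad\|H_E(\lambda)\|\le e^K,\qquad\Big\|\frac{aH_E(\lambda)}{\sigma}\Big\|\le\frac{18}{\varepsilon}.\tag{A.3}$$

The first bound follows from $|1+\sigma/\gamma|\ge(1-1/K)\cos(1/K)$. It implies the second when $|\sigma|\ge\gamma/(2K)$. On the disc $|\sigma|\le\gamma/(2K)$ we have $|a|\le2$, and the second bound follows from the Schwarz lemma. The third follows from (A.1). For the fourth there are two cases.

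- If $|\sigma|\ge\varepsilon/3=4\gamma$, then $|a|\le3^{-K}$, so $\|aH_E(\lambda)\|\le1$.
- If $|\sigma|\le\varepsilon/3$, the Schwarz lemma gives $|\chi|\le|\sigma|/\varepsilon$. Then (A.1) gives $\|H_E(\lambda)\|\le e^K(|\sigma|/\varepsilon)^K\le3|\sigma|/\varepsilon$.

**The rule.** Represent a sequence $(y_p)_{p\ge0}$ with $y_0=0$ by the pair of series
$$y'=\sum_qy_{2q}w^q,\qquad y''=\sum_q(y_{2q+1}-y_{2q})w^q.$$
In these coordinates, let $P$ be multiplication by $\lambda\Pi$, where
$$\Pi=\begin{pmatrix}1\\1-a\end{pmatrix}\begin{pmatrix}a&1\end{pmatrix},\qquad I-\Pi=\begin{pmatrix}1\\-a\end{pmatrix}\begin{pmatrix}1-a&-1\end{pmatrix}.$$
Because $\lambda(0)=0$, the guesses at steps $2q$ and $2q+1$ use only steps before $2q$. Hence $P$ is a rule of period two.

Since $\Pi^2=\Pi$, the operator $H_E(P)$ is multiplication by $H_E(\lambda)\Pi+E(I-\Pi)$. Therefore $H_E(P)x$ is represented by
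$$\begin{pmatrix}1\\1-a\end{pmatrix}\Big[\frac{aH_E(\lambda)}\sigma\,(\sigma x')+H_E(\lambda)x''\Big]+\begin{pmatrix}1\\-a\end{pmatrix}E\Big[\frac{1-a}\sigma\,(\sigma x')-x''\Big].$$
The coefficients of $\sigma x'$ and $x''$ have norms at most $2$ and $1$. By (A.2) and (A.3), $M_\infty(P)=O((1+\bar E)K^4e^K)$. ∎

Call a rule *regular* if its entries decay exponentially in $p-q$, uniformly in $p$, and $\|(I-P)S\|_\infty<\infty$. Recycling is regular. So is the rule just constructed, because $I-P$ is multiplication by $(1-\lambda)\Pi+(I-\Pi)$, and both $(1-\lambda)/\sigma$ and $(1-a)/\sigma$ are holomorphic near the closed unit disc.

### A.3 From the Linear Model to Layers

Let $\mathcal P$ be the family of all matrices $E=H_E(0)$ given by (4.1) with $\|F_n\|,\|G_n\|\le1$ and $\|F_n-G_n\|\le\delta$. Let $\mathcal O\subset\mathcal P$ contain the matrices of the $N$ oscillators. Write $\mathcal P^k$ and $\mathcal O^k$ for the families of $k$-th powers.

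Each block of $E\in\mathcal P$ has norm at most $\delta$. Bounding the row and column sums of the block norms of $E^j$ gives
$$\|E^j\|\le\delta^j\binom{N-1}{j}.\tag{A.4}$$

**Lemma 2 (Nonlinear layers).** *Fix a regular rule and a layer in $\mathcal C(N,\delta)$. Let $M=M_\infty(P)$ for the family $\mathcal P^k$. As $\eta\to0$, we have $\|\mathbf e_p\|\le N^{3/2}M\eta+O(\eta^2)$, uniformly over $p$ and over $\eta$-paths.*

*Proof.* Implied constants here may depend on the layer, the rule and $k$. The $n$-th component of $B^*$ is $n$-Lipschitz in $\theta$, so $x$ has increments of norm at most $N^{3/2}\eta$.

Let $E_p\in\mathcal P^k$ be the derivative of $\mathcal A_{\theta_p}^k$ at its fixed point. The error of the guess is $\tilde{\mathbf e}=P\mathbf e-(I-P)x$. The derivative bounds give
$$\mathbf e_q=E_q\tilde{\mathbf e}_q+O(\|\tilde{\mathbf e}_q\|^2),\qquad\|E_p-E_q\|=O(\eta|p-q|).$$

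Assume inductively that $\|\mathbf e_q\|\le(N^{3/2}M+1)\eta$ for $q<p$. Regularity gives $\|\tilde{\mathbf e}_q\|=O(\eta)$ for $q\le p$. Hence $\mathbf e_q=E_p\tilde{\mathbf e}_q+\nu_q$ with $\|\nu_q\|=O((1+p-q)\eta^2)$. On the first $p$ steps,
$$\mathbf e=-H_{E_p}(P)x+\sum_{j=0}^{N-1}E_p^jP^j\nu .$$
The entries of each $P^j$ decay exponentially, so the last sum is $O(\eta^2)$ at step $p$, uniformly in $p$. For small $\eta$ this closes the induction and proves the bound. ∎

**Lemma 3 (A constant bias suffices).** *Run a rule on one oscillator, with matrix $E$, along $\theta_p=\eta s_p$, where $s$ is real and $s_0=0$. For every real unit vector $v$ and every test polynomial $g$ of $\{E^k\}$,*
$$\big\|\big(H_{E^k}(P)(sv)\big)_p\big\|\le2\pi\sqrt N\,\frac{\|\mathbf e_p\|}\eta,\qquad|(g(P)s)_p|\le9\sqrt N\,\frac{\|\mathbf e_p\|}\eta .$$

*Proof.* Identify $\mathbb R^{2N}$ with complex polynomials in $\xi$ modulo $\xi^N$. Then $E$ is multiplication by $(F-G)\xi/(1-G\xi)$, and
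$$B^*(1)=\frac{c}{(1-\xi)(1-F\xi)},\qquad c=\frac{e^{i\omega}-1}{i\omega},\qquad|c|\ge\frac2\pi .$$
Let $Y$ be multiplication by $v(\xi)(1-\xi)(1-F\xi)/c$. It commutes with $E$ and maps $B^*(1)$ to $v$. Its norm is at most the sum of the moduli of its coefficients, which is at most $2\pi\sqrt N$.

By (3.1), $H_{E^k}(P)(sv)=-Y\mathbf e/\eta$, which proves the first bound. Splitting $v_2$ into real and imaginary parts gives the second, since $2\sqrt2\,\pi<9$. ∎

Theorem 1, the two lemmas and (A.4) give, for $1\le k<N$,
$$\mu_k\ge\frac{W(\mathcal O^k)-3}{44\pi\sqrt N},\qquad\mu_1\le CN^{5/2}\,W(\mathcal P)\big(1+\log W(\mathcal P)\big)^4.\tag{A.5}$$

### A.4 Hyperbolic Distances for Parareal

**Lemma 4 (Upper estimates).** *For the family $\mathcal P$ and every $h>0$,*
$$d(N\cosh^Nh)\le\frac{\pi^2}{2h},\qquad d\big(1+N\delta(1+h)e^{N\delta h}\big)\le\frac\pi{2h}+2\log3 .$$

*Proof.* The map $\lambda=\sin^2(y/2)$ satisfies $|\lambda|+|1-\lambda|=\cosh(\operatorname{Im}y)$. By (4.1), it sends the strip $|\operatorname{Im}y|<h$ into $\Omega_t$ for $t=N\cosh^Nh$. It sends $0$ and $\pi$ to $0$ and $1$. The distance from $0$ to $\pi$ in the strip is $\pi^2/(2h)$, so Schwarz–Pick gives the first bound.

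For the second, let $U=\{\lambda:\operatorname{dist}(\lambda,[0,1])<h\}$. On $U$ we have $\|T_n\|\le1+\delta h$, so $U\subset\Omega_t$ for the stated $t$. Put $\kappa=e^{-\pi/(2h)}$ and consider
$$\lambda=-\frac{2h}\pi\log y,\qquad y=1-(1-\kappa)w,\qquad|w|<1 .$$
Here $|\operatorname{Im}\lambda|<h$ and $\operatorname{Re}\lambda<1$. If $\operatorname{Re}\lambda\le0$, then $1\le|y|<2$ and $|\arg y|<\pi/3$, which gives $|\lambda|<h$. So the image lies in $U$.

The points $w=0$ and $w=1/(1+\sqrt\kappa)$ map to $0$ and $1/2$. Their distance in the disc is at most $\pi/(4h)+\log3$. The symmetry $\lambda\mapsto1-\lambda$ of $U$ and the triangle inequality finish the proof. ∎

**Lemma 5 (Lower estimates).** *For the family $\mathcal O$, let $t\ge1$ and $R=\exp\frac{\log(Nt)+3}{N-2}$. Then*
$$d(t)\ge\frac{\pi^2}{2\sqrt{R^2-1}}-\frac{12}\delta,\qquad d(t)\ge\frac{\pi\delta}2\cdot\frac{1-\delta^2/4}{R-1+\delta^2/4}.$$

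*Proof.* We enclose $\Omega_t$ in a convex domain and bound the hyperbolic density of that domain.

**Enclosure.** Put $T_\beta(\lambda)=\lambda+(1-\lambda)e^{i\beta}$. Over $\mathbb C$, oscillator $j$ splits unitarily into two scalar problems with phase errors $\pm\beta_j$. For each, the $(N,1)$ entry in (4.1) has modulus $|1-T_\beta|\,|T_\beta|^{N-2}$.

Let $R_0=(eNt)^{1/(N-2)}$, so that $R_0-1\ge1/N$. If $|T_\beta|\ge R_0$, that entry has modulus greater than $t$. Hence on $\Omega_t$ we have $|T_\beta|<R_0$ for all $\beta\in\{0,\pm\beta_1,\dots,\pm\beta_N\}$.

Taking $\beta=\bar\beta$ gives $|1-\lambda|\le2R_0/\delta$. Every $\beta\in[-\bar\beta,\bar\beta]$ is within $\delta/N$ of this grid, and $R_0(1+2/N)\le R$. Therefore
$$\Omega_t\subset U:=\{\lambda:\ |T_\beta(\lambda)|<R\text{ for all }|\beta|\le\bar\beta\}.$$
The domain $U$ is bounded, convex and symmetric about the real axis, and contains $[0,1]$. By symmetry, this segment is a hyperbolic geodesic. Thus $d(t)\ge\int_0^1\varrho(x)\,dx$, where $\varrho$ is the hyperbolic density of $U$.

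**Density.** Fix $x\in[0,1]$ and $s=2\sin(\beta/2)\in(0,\delta]$. The two discs $|T_{\pm\beta}|<R$ have centres $\frac12\mp\frac i2\cot\frac\beta2$. The distance from $x$ to either boundary circle is
$$\tau=\frac{R-\sqrt{1-x(1-x)s^2}}{s}.$$
The tangents at the two nearest boundary points enclose $U$ in a symmetric wedge of half-angle $\varphi\le\beta/2$, or in a strip if $\varphi=0$.

On its axis, at distance $\tau$ from the sides, this wedge has density $\frac\pi{2\tau}\frac{\sin\varphi}\varphi$, as one sees by mapping it to a half-plane with a power. Since $\frac{\sin\varphi}\varphi\ge\cos\varphi\ge1-s^2/4$, Schwarz–Pick gives
$$\varrho(x)\ge\frac\pi2\cdot\frac{s\,(1-s^2/4)}{R-\sqrt{1-x(1-x)s^2}}.\tag{A.6}$$
Taking $s=\delta$ proves the second bound.

**Integration.** For the first bound, write $R=\cosh h$. If $2\tanh h\ge\delta$, the bound is negative and there is nothing to prove. Otherwise define $\vartheta_0\in(0,\pi/2)$ by $\sin\vartheta_0=2\tanh h/\delta$.

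For $x=\sin^2(\vartheta/2)$ with $\vartheta\in[\vartheta_0,\pi-\vartheta_0]$, take $s=2\tanh h/\sin\vartheta$ in (A.6). The square root equals $1/R$, and
$$d(t)\ge\frac\pi{2\sinh h}\int_{\vartheta_0}^{\pi-\vartheta_0}\Big(1-\frac{\tanh^2h}{\sin^2\vartheta}\Big)d\vartheta\ge\frac\pi{2\sinh h}\Big(\pi-\frac{2\pi\tanh h}\delta-\delta\tanh h\Big).$$
This is at least $\pi^2/(2\sinh h)-12/\delta$. ∎

We record a consequence. Let $\alpha\in[1,2]$ and $t=3e^{\alpha\ell_\alpha}$. Then $y=\log R=(\alpha\ell_\alpha+O(\log N))/N$. Since $R^2-1\le2ye^{2y}$ and $y\ell_\alpha=O(1)$, the family $\mathcal O$ satisfies
$$d(3e^{\alpha\ell_\alpha})\ge e^{-y}\sqrt{\frac{\pi^4}{8y}}-\frac{12}\delta\ge\ell_\alpha-O(\log N)-\frac{12}\delta.\tag{A.7}$$

### A.5 Proof of Theorem 2

By (A.5), it suffices to bound $\log W(\mathcal P)$ from above and $\log W(\mathcal O)$ from below.

**Formula (4.2).** Take $h=\pi^2/(2\ell_1)$ in the first bound of Lemma 4. Since $\cosh^Nh\le e^{Nh^2/2}=e^{\ell_1}$, we get $W(\mathcal P)\le Ne^{\ell_1}$.

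For $\mathcal O$, every $t$ either exceeds $e^{\ell_1}$ or has $d(t)\ge d(3e^{\ell_1})$. By (A.7), $\log W(\mathcal O)\ge\ell_1-O(\log N)-12/\delta$.

**Formula (4.3).** Put $L=\sqrt{\pi N\delta/2}$. Taking $h=\pi/(2L)$ in the second bound of Lemma 4 gives $W(\mathcal P)=O(Ne^L)$.

For $\mathcal O$, suppose $t\le e^L$. Since $L=O(\sqrt N)$, we have $N(R-1+\delta^2/4)\le L+X$ for some $0\le X=O(\log N+N\delta^2)$. The second bound of Lemma 5 gives
$$d(t)\ge\Big(1-\frac{\delta^2}4\Big)\frac{L^2}{L+X}\ge L-X-\frac{\delta^2L}4 .$$
Hence $\log W(\mathcal O)\ge L-O(\log N+N\delta^2)$. ∎

### A.6 Proof of Theorem 3

Put $\mu=m/(100N)$, and suppose that all the errors in question are at most $\mu\eta$. We show that the test polynomials of $\mathcal O$ satisfy the bounds in Lemma 1 with
$$A'=18N\mu,\qquad A=4m^{\alpha-1}A'.$$
Since $\|g(P)\|_\infty\le2\|g(P)S\|_\infty$, it suffices to bound $g(P)r$ and $g(P)S$.

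**Case (a).** Apply Lemma 3 to paths with increments $\pm\eta$, choosing the signs separately for the real and imaginary parts of each row of $g(P)S$. This gives $\|g(P)S\|_\infty\le18\sqrt N\mu\le A'$, which also bounds $\|g(P)r\|_\infty$.

**Case (b).** Lemma 3 gives $\|g(P)r\|_\infty\le A'$. Lower triangular Toeplitz matrices commute, so $g(P)S$ is Toeplitz with first column $S^{-1}g(P)r$. Hence $\|g(P)S\|_\infty\le2mA'$.

**Case (c).** Take copies $0,\dots,m$ of each oscillator. At step $p\le m$, give copy $0$ the bias $\eta p/\sqrt{2N}$, and give copy $q\ge1$ the bias $\eta\mathbf 1_{p\ge q}/\sqrt{2N}$. Exactly $2N$ biases change in each step, so this is an $\eta$-path.

Any realized sequence of guesses from the affine hulls can be written as in Definition 1 for some matrix $P$. That same matrix acts on every copy. The paths of the copies are proportional to $r$ and to the columns of $S$.

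Apply Lemma 3 to each copy and sum the squares. Then $\|g(P)r\|_\infty$ and the Euclidean norm of each row of $g(P)S$ are at most $9\sqrt2N\mu\le A'$. Hence $\|g(P)S\|_\infty\le\sqrt m\,A'$.

In all three cases $2eA'\le m$ and $2A+1\le3m^\alpha\le3e^{\alpha\ell_\alpha}$. Lemma 1 gives $d(3e^{\alpha\ell_\alpha})\le\log(3m)$. This contradicts (A.7) when $C$ is large enough. ∎

### A.7 Proof of Theorem 4

For recycling, (3.1) and (A.4) give $M_\infty\le\sup_E\sum_{j\ge1}\|E^{kj}\|\le(1+\delta)^N$. Lemma 2 then gives the upper bound.

For the lower bound, let $E$ be the matrix of oscillator $N$, and let $|\lambda|=2^{-k}$. The $k$-th roots of $\lambda$ sum to zero, so one of them, $\zeta$, has $|\zeta|=1/2$ and $\operatorname{Re}\zeta\le0$. Direct expansion gives
$$\tfrac12\big(|T_{\bar\beta}(\zeta)|^2+|T_{-\bar\beta}(\zeta)|^2\big)=1+\delta^2\big(|\zeta|^2-\operatorname{Re}\zeta\big)\ge1+\delta^2/4 .$$
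The corner entry in one of the two scalar problems therefore shows that
$$\|(I-\zeta E)^{-1}\|\ge\tfrac\delta2\,(1+\delta^2/4)^{(N-2)/2}.$$

On the other hand,
$$(I-\zeta E)^{-1}=\Big(I+\frac\lambda{1-\lambda}H_{E^k}(\lambda)\Big)\sum_{j=0}^{k-1}\zeta^jE^j,$$
and by (A.4) the last sum has norm at most $(eN/k)^k$. Since $|\lambda/(1-\lambda)|\le1$, on the whole circle $|\lambda|=2^{-k}$ we have
$$\|H_{E^k}(\lambda)\|\ge\tfrac\delta2\,(1+\delta^2/4)^{(N-2)/2}\,(eN/k)^{-k}-1 .$$
This circle separates $0$ from $1$, so $W(\mathcal O^k)$ is at least the right-hand side.

For $k\le cN$ with $c\le1$, we have $(eN/k)^k\le e^{Nc\log(e/c)}$. Choose $c$ so that $c+c\log(e/c)<\frac12\log(1+\delta^2/4)$, and apply (A.5). ∎

## B Additional Theoretical Results

**Recycling has an exponential constant.** Let $k=1$. Choose $\lambda$ on the unit circle with $|T_{\bar\beta}(\lambda)|=1+\delta$. Then $\lambda\ne1$, and oscillator $N$ has a test polynomial with $|g(\lambda)|=|1-\lambda|\,\delta(1+\delta)^{N-2}$.

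The sequence $s_p=(\lambda^{-p}-1)/|1-\lambda|$ has increments of modulus $1$. For recycling, $P$ is the shift. Since $g(1)=0$, for $p\ge N$ we get $|(g(P)s)_p|=\delta(1+\delta)^{N-2}$. By Lemma 3, the real or the imaginary part of $\eta s$ is an $\eta$-path with error at least
$$\frac{\eta\,\delta(1+\delta)^{N-2}}{18\sqrt N}.$$

**Removing the coarse solver gives a polynomial constant.** Take any layer in $\mathcal C(N,\delta)$ and replace $\psi$ by $0$. The iteration matrix then has only the subdiagonal blocks $F_n$, so $\|E^j\|\le1$. By (3.1), recycling has $M_\infty\le N$ for this family. The proof of Lemma 2 applies unchanged and gives an error of at most $N^{5/2}\eta+O(\eta^2)$. The superpolynomial growth in Theorem 2 is therefore caused by the coarse correction itself.
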